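# Optimal Adaptive Confidence Intervals for Heterogeneous Treatment Effect from a Censored Trial and Biased Real-world Data under Shift-averaged Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A registry is often added to a randomized trial in order to shorten confidence intervals for the heterogeneous treatment effect. If coverage must hold for every bias function, no gain in rate is possible. We show that this obstruction depends on exact alignment of the bias with the effect, and we determine what can be gained without that alignment.

At a fixed interior covariate value, we require coverage for every effect in a known Hölder ball of order $s$ and every shape of bias, on average over shifts of the bias function of size at most $\eta$. We assume bounded censoring-adjusted pseudo-outcomes with root-$n$ nuisance error, and covariate densities bounded above and below. If these densities are unknown, we also assume that $s>p/2$, where $p$ is the number of covariates, and that the bias lies in the same ball.

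Suppose there are $n_1$ trial patients and $n_0\ge n_1$ registry patients, the effect has smoothness $m_1\ge s$, and the bias has size $R$ and smoothness $m_0\ge\max(s,p/2)$. For $\eta\ge n_1^{-1/(2m_1+p)}$, the optimal expected length has order
$$n_0^{-\frac{s}{2s+p}}+R^{\frac{p}{2m_0+p}}\,n_1^{-\frac{m_0}{2m_0+p}}+\eta^{-\frac p4}\,n_1^{-\frac{4m_1+p}{8m_1+4p}}.$$
One interval attains this order over bounded ranges of the unknown $(m_1,m_0,R)$, with no logarithmic loss. When $m_1=s$, the result is sharp down to $\eta=0$, and the trial's own bandwidth is the threshold in $\eta$ for any gain.

**KEY WORDS:** Adaptive inference; Bias function; Data integration; Restricted mean survival time; Smoothed analysis.

## 1. Introduction

Randomized clinical trials (RCTs) are rarely large enough to describe a heterogeneous treatment effect (HTE) precisely. Real-world data (RWD) are plentiful, but their bias is unknown. Kallus, Puli, and Shalit (2018) and Yang et al. (2025) proposed to learn that bias from the trial. Mao, Yang, and Wang (2025) treated right-censored outcomes nonparametrically. In their model the trial measures the HTE $\tau$, the RWD measure $\tau+\lambda$, and the bias function $\lambda$ absorbs every defect of the RWD.

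Their aim was a pointwise interval for $\tau$ that is shorter than the trial's and needs no prior bound on the importance of the bias. Their Theorem 4.4 gives a weak inequality between two variances, whose leading terms coincide when $\tau$ and $\lambda$ share a sieve. It leaves open whether that aim can be met, and how large the gain can be.

Existing theory is discouraging. Point estimators can adapt to an unknown bias (Chen, Zhang, and Ye, 2021; Cai and Pu, 2024). Uniformly valid intervals cannot, as Chen et al. (2021) proved for the average effect. The same argument prevents pointwise intervals from adapting to smoothness (Low, 1997; Cai and Low, 2004). Recent Bayesian methods let a sensitivity parameter determine the amount of borrowing (Asiaee and Pal, 2026; Dimitriou et al., 2026).

The impossibility proof adds a bump to $\tau$ and subtracts the same bump from $\lambda$ at the same location. Since $\lambda$ is a function, one can ask how much of the impossibility survives when its location is slightly perturbed. We keep the worst case over $\tau$ and over the shape, sign, and size of $\lambda$. We average coverage only over the translates $\lambda(\cdot+u)$ with $|u|\le\eta$. Ordinary uniform coverage is the case $\eta=0$.

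We find the optimal length under this criterion. The assumptions, stated in Section 2, are a known minimal smoothness $s$, pseudo-outcomes with root-$n$ nuisance error, and either known covariate densities or smoothness $s>p/2$ for both functions. The length results also require $n_0\ge n_1$, $m_1\ge s$, and $m_0\ge\max(s,p/2)$. There are three main findings.

1. **A sharp threshold.** Let $m_1=s$. A large registry with a small or smooth bias shortens the interval by an unbounded factor exactly when $\eta\gg n_1^{-1/(2s+p)}$. Thus a perturbation that tends to zero is enough.
2. **The range of free adaptation.** For fixed $\eta>0$ and $R>0$, ignorance of the bias class costs nothing in rate, for all $n_0$, if and only if $m_0\le2m_1+p/2$.
3. **A rate beyond the testing barrier.** For fixed $\eta>0$, a sufficiently large unbiased registry yields length $n_1^{-(4m_1+p)/(8m_1+4p)}$. This is below $n_1^{-1/4}$ in every dimension. It is also below $n_1^{-2m_1/(4m_1+p)}$, the smallest $L_2$ discrepancy of smoothness $m_1$ that the trial can detect uniformly (Ingster and Suslina, 2003).

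The key step is to replace a quadratic functional by linear ones. The size of the fine-scale bias is quadratic in $\lambda$, and the trial estimates it poorly. Its correlations with translates of the registry's effect curve are linear, and the trial estimates them at the parametric rate. Lemma 2 shows that, for most shifts, these correlations cannot be small unless the fine-scale bias is small.

Several earlier ideas are related. Perturbing a worst case is the idea of smoothed analysis (Spielman and Teng, 2004). Besserve et al. (2018) expressed genericity of causal mechanisms through random group actions, and Kolesár et al. (2015) used orthogonality of bias and signal for identification. Coverage averaged over covariate values goes back to Wahba (1983). Adaptive confidence balls and average-coverage bands are limited by the testing barrier, which allows the smoothness at most to double (Robins and van der Vaart, 2006; Cai, Low, and Ma, 2014). Giné and Nickl (2010) obtained adaptive bands under self-similarity. Imposed on $\lambda$, that condition would exclude an unbiased registry.

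Section 2 describes the model and the coverage criterion. Section 3 constructs the interval, Section 4 states its properties, and Section 5 discusses limitations. The Appendices contain the proofs.

## 2. Preliminaries

### 2.1 Notations: HTE and data structure

Let $T$ and $C$ be the failure and censoring times, $A\in\{0,1\}$ the treatment, and $X\in\Omega=[-1/2,1/2]^p$ the covariate. A record is $(Y,\Delta,X,A)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. The RCT ($S=1$) and the RWD ($S=0$) are independent i.i.d. samples of sizes $n_1$ and $n_0$, with $n_0\ge n_1\ge6$. For a horizon $L$ and potential failure times $T(a)$, the HTE is
$$\tau(x)=E\{T(1)\wedge L-T(0)\wedge L\mid X=x,S=1\}.$$
The target is $\tau(0)$. The RWD estimate a possibly different function $\omega=\tau+\lambda$. We regard $\tau$ and $\lambda$ as bounded Borel functions on $\mathbb R^p$.

For $m>0$, $\|f\|_m$ is the Hölder norm on $\mathbb R^p$. It is the sum of the supremum norms of the derivatives up to order $k=\lceil m\rceil-1$ and the $(m-k)$-Hölder seminorms of the derivatives of order $k$. The closed ball of radius $r$ about zero is $B_r$, and $\operatorname{avg}$ denotes a uniform average.

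Fix $s>0$, $M>0$, and an arbitrarily large $\bar m\ge\max(s,p/2)$. Constants in $\lesssim$ and $\asymp$ depend only on $p,s,\bar m,M,L$, the constants in the assumptions, and the kernel of Section 3.

### 2.2 Assumptions

**Assumption 1.** In source $S$, the density $q_S$ of $X$ satisfies $c_q\le q_S\le c_q^{-1}$ on $\Omega$, where $c_q>0$.

Split each source into three folds, and each fold into a training part and an evaluation part of $\lfloor n_S/6\rfloor$ records each. Nuisance functions fitted on the training part turn each evaluation record into a pseudo-outcome $\widehat D$. Put $f_1=\tau$ and $f_0=\omega$.

**Assumption 2.** In each fold of source $S$, $|\widehat D|\le\sigma$. Moreover, $\Gamma(x)=E(\widehat D\mid X=x,\text{training part})-f_S(x)$ satisfies $E\,\Gamma(X)^2\le\sigma^2/n_S$.

For example, suppose that censoring in the trial is conditionally independent, with survival function $G_C(t\mid X,A)=P(C\ge t\mid X,A)$. Let $e$ be the randomization probability, and suppose that $e$, $1-e$, and $G_C(L\mid\cdot)$ are bounded away from zero. Then
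$$D=\left\{\frac{A}{e(X)}-\frac{1-A}{1-e(X)}\right\}\frac{(Y\wedge L)\,I(T\wedge L\le C)}{G_C(Y\wedge L\mid X,A)}\tag{2.1}$$
has $\Gamma=0$. Assumption 2 still holds if $G_C$ is replaced by a truncated estimator whose uniform-in-time error has mean square $O(1/n_1)$.

For the augmented pseudo-outcome of Mao et al. (2025), $\Gamma$ is a product-type remainder, and Assumption 2 is a mean-square analogue of their Condition S10. In the RWD no causal or censoring assumption is made. Any fixed bounded function of the record satisfies Assumption 2, with $\omega$ its regression on $X$.

**Assumption 3.** $\|\tau\|_s\le M$, and one of the following holds throughout the model:

- (a) $q_1$ and $q_0$ are known;
- (b) $s>p/2$ and $\|\lambda\|_s\le M$.

Case (a) places no smoothness restriction on the bias. Let $\mathcal P$ be any collection of laws, each labeled by its pair $(\tau,\lambda)$, that satisfy Assumptions 1–3 with common constants and a common rule for $\widehat D$.

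### 2.3 Shift-averaged coverage

Let $0\le\eta\le1/16$, and let $U$ be uniform on $B_\eta$. A *shift family* is a measurable family $(P_u)_{u\in B_\eta}\subset\mathcal P$ such that, for one pair $(\tau,\lambda)$, the law $P_u$ has HTE $\tau$ and bias function $\lambda(\cdot+u)$. Other features of the law may depend on $u$. Write $\bar P$ for the joint law of $U$ and data drawn from $P_U$.

**Definition.** An interval $\mathcal I$ is *$\eta$-honest* at level $1-\alpha$ if $\bar P\{\tau(0)\in\mathcal I\}\ge1-\alpha$ for every shift family.

Neither the effect nor the target point is averaged. Shifting preserves every norm of the bias and leaves a constant bias unchanged, so naive pooling is not $\eta$-honest.

## 3. Estimation methodology

### 3.1 Pilot estimators

Let $(X_i,\widehat D_i)$, $i\le n'$, be the evaluation part of a fold of source $S$. We define a pilot estimator $\widetilde f$ of $f_S$.

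In case (a), $\widetilde f$ is the signed measure $n'^{-1}\sum_i\widehat D_i\,q_S(X_i)^{-1}\delta_{X_i}$.

In case (b), divide $\Omega$ into $\nu^p$ equal cubes, where $\nu=\lceil n'^{1/(2s)}\rceil$. Let $\Phi$ be the sieve of piecewise polynomials of degree at most $\lfloor s\rfloor$. On the event
$$\frac1{n'}\sum_i\phi(X_i)^2\ge\frac{c_q}2\int_\Omega\phi^2\quad\text{for all }\phi\in\Phi,\tag{3.1}$$
let $\widetilde f$ be the least squares fit in $\Phi$. Otherwise set $\widetilde f=0$.

This gives independent estimators $\widetilde\tau^{(k)}$ and $\widetilde\omega^{(k)}$, $k=1,2,3$. Put $\widetilde\lambda^{(k)}=\widetilde\omega^{(k)}-\widetilde\tau^{(k)}$.

Choose a smooth kernel $\kappa$ supported in $B_{1/2}$, with integral one and vanishing moments of orders $1,\dots,\lceil\bar m\rceil$. Let $h_s=n_1^{-1/(2s+p)}$, and let $c_0$ be a constant fixed in Theorem 1. If $\eta\le h_s$, we use the trial alone:
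$$\widehat{\mathcal I}=\{h_s^{-p}\kappa(\cdot/h_s)*\widetilde\tau^{(3)}\}(0)\pm c_0\alpha^{-3}n_1^{-s/(2s+p)}.\tag{3.2}$$
The rest of this section concerns $\eta>h_s$.

### 3.2 Two bounds for the bias at each scale

Let $g_l=2^{-l}\eta$, and let $J$ be the first index with $g_J\le n_0^{-1/(2s+p)}$. Define
$$\kappa_l=g_l^{-p}\kappa(\cdot/g_l),\qquad\psi_l=\kappa_l-\kappa_{l-1},\qquad K_l=2\kappa_l-\kappa_l*\kappa_l.$$
The noise levels of the two sources at scale $g_l$ are
$$v_l=(n_1g_l^p)^{-1/2},\qquad\epsilon_l=(n_0g_l^p)^{-1/2}.$$
In particular, $\epsilon_J\asymp g_J^s\asymp n_0^{-s/(2s+p)}$.

On the window $W=B_{5\eta}$, write $\langle f,f'\rangle=\operatorname{avg}_Wff'$ and $\|f\|_W^2=\langle f,f\rangle$. For $1\le l\le J$, put $\widehat b_l^{(k)}=\psi_l*\widetilde\lambda^{(k)}$ and $\widehat w_l=\psi_l*\widetilde\omega^{(1)}$. Define
$$\widehat V_l=\big|\langle\widehat b_l^{(1)},\widehat b_l^{(2)}\rangle\big|+v_0v_l,$$
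$$\widehat H_l=\operatorname*{avg}_{|z|\le2\eta}\big|\langle\widehat b_l^{(2)}-\widehat b_l^{(2)}(\cdot+z),\,\widehat w_l\rangle\big|+v_0\|\widehat w_l\|_W+\epsilon_l^2,$$
and let $\widehat a_l=\min(\widehat V_l,\widehat H_l)^{1/2}$. These statistics use the pilots only on $B_{8\eta}\subset\Omega$.

The statistic $\widehat V_l$ is the usual split-sample estimator of a squared norm, and its error grows at fine scales. In $\widehat H_l$ the registry supplies the direction in which the trial looks for bias. The trial's error is then proportional to $\|\widehat w_l\|_W$, which is small at fine scales when the registry is large.

### 3.3 The interval

Let
$$\widehat\jmath=\min\Big\{j\in\{0,\dots,J\}:\sum_{l=j+1}^J\widehat a_l\le v_j\Big\},$$
and set
$$\widehat\tau=(K_J*\widetilde\omega^{(3)})(0)-(K_{\widehat\jmath}*\widetilde\lambda^{(3)})(0),\qquad\widehat{\mathcal I}=\widehat\tau\pm c_0\alpha^{-3}(v_{\widehat\jmath}+\epsilon_J).\tag{3.3}$$
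Thus coarse scales come from the trial and fine scales from the registry.

## 4. Theoretical properties

All three theorems hold in finite samples.

**Theorem 1 (coverage).** *Suppose that Assumptions 1–3 hold. There is a constant $c_0$, not depending on $n_1,n_0,\eta$, or $\alpha$, such that $\widehat{\mathcal I}$ is $\eta$-honest at level $1-\alpha$ for all $\alpha\in(0,1)$ and $\eta\in[0,1/16]$.*

**Remark 1.** Replace $\alpha$ by $\alpha\varepsilon$. By Markov's inequality, the ordinary coverage under $P_u$ is then at least $1-\alpha$ for all but a fraction $\varepsilon$ of the shifts in every family. This changes the length only by the factor $\varepsilon^{-3}$.

To describe the length, let
$$s\le m_1\le\bar m,\qquad\max(s,p/2)\le m_0\le\bar m,\qquad0\le R\le M.\tag{4.1}$$
Let $\mathcal P(m_1,m_0,R)$ consist of the laws in $\mathcal P$ with $\|\tau\|_{m_1}\le M$ and $\|\lambda\|_{m_0}\le R$. Define
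$$h_1=n_1^{-1/(2m_1+p)},\qquad h_0=(n_1R^2)^{-1/(2m_0+p)},\qquad h_*=\min\big\{h_0,\sqrt{h_1(h_1\vee\eta)}\big\},$$
where $h_0=\infty$ if $R=0$, and put
$$\delta_n=n_0^{-s/(2s+p)}+(n_1h_*^p)^{-1/2}.\tag{4.2}$$
For $\eta\ge h_1$, this has the order displayed in the abstract.

**Theorem 2 (adaptive length).** *Suppose that Assumptions 1–3 and (4.1) hold, and that either $\eta\ge h_1$ or $m_1=s$. Then*
$$\sup_{P\in\mathcal P(m_1,m_0,R)}E_P|\widehat{\mathcal I}|\lesssim\alpha^{-3}\delta_n.$$

The length bound involves no averaging over shifts, and $\widehat{\mathcal I}$ does not use $m_1$, $m_0$, or $R$.

For the lower bound, we define a basic survival model $\mathcal P^\circ$. Fix densities satisfying Assumption 1. Let $A$ be a fair coin, and let $C$ be independent of everything else, with a known law such that $P(C\ge L)>0$. In source $S$, set
$$T(0)=3L/4,\qquad T(1)=3L/4+\varsigma L/4,$$
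where $\varsigma\in\{-1,1\}$ and $E(\varsigma\mid X)=4f_S(X)/L$. The functions $\tau$ and $\lambda$ range over all those with $\|\cdot\|_s\le M$ and $\|\cdot\|_\infty\le L/16$. With (2.1), Assumption 2 holds for $\sigma=2L/P(C\ge L)$.

**Theorem 3 (optimality).** *Suppose that $\mathcal P\supset\mathcal P^\circ$, that $\alpha<1/2$, and that (4.1) holds. For every $\eta\in[0,1/16]$, every $\eta$-honest interval $\mathcal I$ based on the full records satisfies*
$$\sup_{P\in\mathcal P(m_1,m_0,R)}E_P|\mathcal I|\ge c_\alpha\delta_n,$$
*where $c_\alpha>0$ does not depend on $n_1,n_0,\eta$, or $R$.*

**Corollary 1 (when the registry helps).** *Under the conditions of Theorems 2 and 3, let $m_1=s$ and $n_1\to\infty$. The optimal length is of smaller order than the trial-only length $n_1^{-s/(2s+p)}$ if and only if*
$$n_0/n_1\to\infty,\qquad h_0/h_1\to\infty,\qquad\text{and}\qquad\eta/h_1\to\infty.$$

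The result also covers a random bias with an unknown stationary law. In a *stationary mixture*, $\tau$ is fixed, $\lambda$ is drawn from a translation-invariant law, and the data are drawn from a law $P_\lambda\in\mathcal P$ with label $(\tau,\lambda)$. The map $\lambda\mapsto P_\lambda$ is assumed measurable and defined on a translation-invariant set of probability one.

**Corollary 2 (stationary bias).** *Suppose that Assumptions 1–3 and the conditions of Theorem 3 hold. Among intervals with coverage $1-\alpha$ under every stationary mixture, the optimal worst-case expected length over $\mathcal P(m_1,m_0,R)$ has order*
$$n_0^{-\frac s{2s+p}}+R^{\frac p{2m_0+p}}\,n_1^{-\frac{m_0}{2m_0+p}}+n_1^{-\frac{4m_1+p}{8m_1+4p}}.\tag{4.3}$$
*It is attained by $\widehat{\mathcal I}$ with $\eta=1/16$.*

**Remark 2.** Fix $R>0$ and $\eta>0$. An analyst who knows $(m_0,R)$ attains the first two terms of (4.3) by using (3.3) with a fixed scale $g_j\asymp h_0$. That analyst cannot do better, because Steps 1 and 2 in the proof of Theorem 3 use only biases with $\|\lambda\|_{m_0}\le R$. The third term is therefore the price of not knowing the bias class. It is dominated by the second exactly when $m_0\le2m_1+p/2$.

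**Remark 3.** Take $p=2$, $s=m_1=2$, a fixed $\eta>0$, and an unbiased registry with $n_0\ge n_1^{5/4}$. The trial-only length is $n_1^{-1/3}$ and the uniform detection limit for the bias is $n_1^{-2/5}$. The optimal $\eta$-honest length is $n_1^{-5/12}$.

## 5. Discussion

The gain sought by Mao et al. (2025) is available without knowledge of the true size or smoothness of the bias. What must be given up is coverage at a small fraction of the alignments between bias and effect. Formula (4.2) measures this exchange: the effective bandwidth can grow from $h_1$ to the geometric mean $\sqrt{h_1\eta}$, and no further.

The results have limitations. First, the guarantee is not uniform over alignments, and Theorem 3 with $\eta=0$ shows that it cannot be. It offers little protection when a mechanism ties $\lambda$ to $\tau$, as proportional attenuation does. The same caution applies to the treatment-blind proxy $Y\wedge L$ of Mao et al. (2025), whose bias function is $E(Y\wedge L\mid X,S=0)-\tau$. The criterion is best suited to a proxy that would be unbiased for ideal RWD.

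Second, the target point is interior and the nuisance error must satisfy Assumption 2. We have not determined the optimal length when $m_0<\max(s,p/2)$, or when $m_1>s$ and $\eta<h_1$.

Third, optimality is up to constants. The multiplier $c_0\alpha^{-3}$ is conservative, and we make no claim about numerical performance.

## Appendices

### Appendix A: Technical details and notations

**A.1 Kernels.** Taylor's formula gives, for $0<m\le\bar m$,
$$\|\kappa_l*f-f\|_\infty+\|K_l*f-f\|_\infty+\|\psi_l*f\|_\infty\lesssim\|f\|_m\,g_l^m.\tag{A.1}$$
Since $K_l-K_{l-1}=2\psi_l-(\kappa_l+\kappa_{l-1})*\psi_l$, the function $b=\psi_l*f$ satisfies
$$\{(K_l-K_{l-1})*f\}(x)=\int(\kappa_l+\kappa_{l-1})(z)\{b(x)-b(x-z)\}\,dz.\tag{A.2}$$

**A.2 Results used.**

- **(F1)** (Raikov's inequality; see Macbeath, 1953.) For nonempty compact subsets $E_1,E_2$ of the circle $\mathbb R/\ell\mathbb Z$, we have $|E_1+E_2|\ge\min(\ell,|E_1|+|E_2|)$.
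- **(F2)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $K$. If its mean is at least $\mu I$, then its smallest eigenvalue is below $\mu/2$ with probability at most $d\,e^{-\mu/(8K)}$.
- **(F3)** (Brascamp and Lieb, 1976.) Suppose that the density of $\gamma$ is $e^{-|\gamma|^2/2}$ times a log-concave function. Then $\operatorname{Cov}(\gamma)\le I$. Applying this to every exponential tilt gives $Ee^{x^{\rm T}(\gamma-E\gamma)}\le e^{|x|^2/2}$ for all $x$.

**A.3 Trigonometric polynomials.** Let $\mathcal T_N$ be the real trigonometric polynomials with period one and degree less than $N$ in each coordinate. Let $\mathcal G$ be the grid $(4N)^{-1}\mathbb Z^p$ modulo one, which has $d=(4N)^p$ points. With the Fejér kernel $\mathcal F_N(x)=N^{-1}\{\sin(\pi Nx)/\sin(\pi x)\}^2$, put
$$F(x)=\prod_{j=1}^p\frac{\mathcal F_N(x_j)}N,\qquad(\mathsf Sy)(x)=\frac1d\sum_{i\in\mathcal G}y_i\prod_{j=1}^p(2\mathcal F_{2N}-\mathcal F_N)(x_j-i_j).$$

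Averaging over $\mathcal G$ integrates $\mathcal T_{4N}$ exactly. The Fourier coefficients of $2\mathcal F_{2N}-\mathcal F_N$ equal one up to degree $N$, and $\mathcal F_N\ge0$. Consequently, for $f\in\mathcal T_N$,
$$\mathsf S(f|_{\mathcal G})=f,\qquad\int_\Omega f^2=\frac1d\sum_{i\in\mathcal G}f(i)^2,\qquad\|\mathsf Sy\|_\infty\le3^p\max_i|y_i|.\tag{A.3}$$
Also $F\in\mathcal T_N$, $0\le F\le F(0)=1$, and
$$\int_\Omega F=N^{-p},\qquad\sum_{i\in\mathcal G}F(x-i)=4^p,\qquad F(x)\ge(2/\pi)^{2p}\ \text{ if }\max_j|x_j|\le\frac1{8N}.\tag{A.4}$$
Finally, Bernstein's inequality gives $\|f\|_m\lesssim N^m\|f\|_\infty$ for $f\in\mathcal T_{2N}$ and $m\le\bar m$.

### Appendix B: Lemmas

**Lemma 1.** *Under Assumptions 1–3, each pilot $\widetilde f$ from source $S$ satisfies, for every fixed continuous $\phi$,*
$$E\Big\{\int_\Omega\phi\,(\widetilde f-f_S)\Big\}^2\lesssim\frac1{n_S}\int_\Omega\phi^2.$$

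*Proof.* In case (a), condition on the training part. The variance is at most $\sigma^2\int\phi^2/(c_qn')$. The bias is $\int\Gamma\phi$, and $E\int\Gamma^2\le\sigma^2/(c_qn_S)$. The claim follows because $n'\ge n_S/12$.

In case (b), take an $L_2(\Omega)$-orthonormal basis of $\Phi$ whose members are supported on single cubes. Its size and its pointwise sum of squares are both $\lesssim\nu^p$. By (F2) and $s>p/2$, event (3.1) fails with probability $\lesssim\nu^pe^{-cn'\nu^{-p}}\lesssim1/n'$. Since $\|f_S\|_\infty\le2M$, this failure contributes $\lesssim\int\phi^2/n'$.

On (3.1), choose $\phi^*\in\Phi$ such that $n'^{-1}\sum_i\phi^*(X_i)f(X_i)=\int\phi f$ for all $f\in\Phi$. Taking $f=\phi^*$ shows that $n'^{-1}\sum_i\phi^*(X_i)^2\le2c_q^{-1}\int\phi^2$. Choose $f^*\in\Phi$ with $\sup_\Omega|f^*-f_S|\lesssim\nu^{-s}\le n'^{-1/2}$. The normal equations give
$$\int\phi(\widetilde f-f^*)=\frac1{n'}\sum_i\phi^*(X_i)\{\widehat D_i-f^*(X_i)\}.$$
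Given the covariates and the training part, the second moment of this expression is
$$\lesssim\Big\{\frac1{n'}+\frac1{n'}\sum_i\Gamma(X_i)^2\Big\}\int\phi^2.$$
Take expectations and add the error of $f^*$. ∎

The next lemma is the main step. Its constant does not depend on the function $t$, which may be chosen to cancel $b$ as far as possible.

**Lemma 2.** *Let $\eta>0$, let $b$ and $t$ be bounded continuous functions on $\mathbb R^p$, and write $b_u=b(\cdot+u)$. Define*
$$\varpi^2=\sup_{|z|\le\eta}E\{b(U+z)-b(U)\}^2,$$
$$G_u(z)=\langle b_u-b_{u+z},\,t+b_u\rangle-\tfrac14\|b_u-b_{u+z}\|_W^2,\qquad H(u)=\operatorname*{avg}_{|z|\le2\eta}G_u(z)_+.$$
*There is a constant $c_p>0$, depending only on $p$, such that*
$$P\{H(U)<c_p\beta^3\varpi^2\}\le\beta\quad\text{for all }\beta\in(0,1).$$

*Proof.* Fix $y>0$. Let $\mathcal E=\{u\in B_\eta:H(u)\le y\}$, and suppose that $a=P(U\in\mathcal E)>0$. It suffices to prove that $c_pa^3\varpi^2\le y$.

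*Step 1: shifts with small correlation give nearly equal functions.* The function $t$ cancels in the identity
$$G_u(u'-u)+G_{u'}(u-u')=\tfrac12\|b_u-b_{u'}\|_W^2.$$
For $u\in\mathcal E$, the average of $G_u(u'-u)$ over $u'\in\mathcal E$ is at most $2^py/a$. Hence the average of $\|b_u-b_{u'}\|_W^2$ over $\mathcal E\times\mathcal E$ is at most $2^{p+2}y/a$.

By Markov's inequality, there is a point $u_0$ for which the compact set
$$\mathcal E'=\{u\in B_\eta:\|b_u-b_{u_0}\|_W^2\le2^{p+3}y/a\}$$
satisfies $P(U\in\mathcal E')\ge a/2$.

Call $z'=u-u'$ a *step* if $u,u'\in\mathcal E'$. If $|x|\le3\eta$, then $U+x-u'\in W$. Therefore every step satisfies
$$E\{b(U+x+z')-b(U+x)\}^2\le5^p\|b_u-b_{u'}\|_W^2\le5^p2^{p+5}y/a.\tag{B.1}$$

*Step 2: every short vector is a sum of few steps.* Fix $z$ with $0<|z|\le\eta$. The ratio of the volumes of the unit balls in dimensions $p$ and $p-1$ is $\int_{-1}^1(1-x^2)^{(p-1)/2}dx\ge2/p$. By Fubini's theorem, some line parallel to $z$ meets $\mathcal E'$ in a compact set of length $\mu\ge a\eta/p$.

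Identify that set with a subset $E_1$ of $[0,\ell]$ containing $0$ and $\ell$, where $\mu\le\ell\le2\eta$. The elements of $E_1$, and also $\pm\ell$, represent steps in the direction of $z$.

Let $k=\lceil\ell/\mu\rceil\le3p/a$. By (F1), the $k$-fold sum of $E_1$ has full measure modulo $\ell$. It is compact, so it is the whole circle. Thus
$$|z|=x_1+\dots+x_k+j\ell$$
for some $x_i\in E_1$ and some integer $j$. Here $|j|\le\max(k,\eta/\mu)\le3p/a$. Hence $z$ is a sum of at most $6p/a$ collinear steps.

*Step 3: chaining.* Order the steps as follows. Take a nonnegative step when the current sum is at most $|z|$, and a negative step otherwise. A step of the required sign is available whenever any step remains, because the total is $|z|$.

All partial sums then lie in $[-\ell,|z|+\ell]\subset[-3\eta,3\eta]$, so (B.1) applies to each step. Minkowski's inequality gives
$$\varpi^2\le(6p/a)^2\,5^p2^{p+5}y/a,$$
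as required. ∎

**Lemma 3.** *Suppose that Assumptions 1–3 hold, $\eta>h_s$, and $1\le l\le J$.*

*(i) For $P\in\mathcal P$, put $b=\psi_l*\lambda$ and $w=\psi_l*\omega$. Then*
$$E_P\widehat V_l\lesssim\|b\|_\infty^2+v_0v_l,\qquad E_P\widehat H_l\lesssim(\|b\|_\infty+v_0)(\|w\|_\infty+\epsilon_l)+\epsilon_l^2.$$

*(ii) For a shift family, let $\varpi_l$ be the quantity $\varpi$ of Lemma 2 with $b=\psi_l*\lambda$. There is a constant $c_1\lesssim1$ such that*
$$\bar P(\varpi_l>c_1\beta^{-2}\widehat a_l)\le3\beta\quad\text{for all }\beta\in(0,1).$$

*Proof.* Fix $P$ and put $e_k=\widehat b_l^{(k)}-b$. We have $\int|\psi_l|\lesssim1$ and $\int\psi_l^2\lesssim g_l^{-p}$. For fixed $\phi\in L_2(W)$ and $|z|\le2\eta$, Lemma 1 and Young's inequality therefore give
$$E\langle e_k(\cdot+z),\phi\rangle^2\lesssim v_0^2\|\phi\|_W^2,\qquad E\|e_k\|_W^2\lesssim v_l^2,\qquad E\|\widehat w_l-w\|_W^2\lesssim\epsilon_l^2.$$

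Define
$$Z_0=\langle\widehat b_l^{(1)},\widehat b_l^{(2)}\rangle-\|b\|_W^2=\langle e_1,b\rangle+\langle\widehat b_l^{(1)},e_2\rangle,$$
$$Z_1=\operatorname*{avg}_{|z|\le2\eta}|\langle e_2-e_2(\cdot+z),\widehat w_l\rangle|,\qquad Z_2=\|\widehat w_l-w\|_W^2.$$
By independence of the folds,
$$E|Z_0|\lesssim v_0(\|b\|_W+v_l),\qquad E(Z_1\mid\widehat w_l)\lesssim v_0\|\widehat w_l\|_W,\qquad EZ_2\lesssim\epsilon_l^2.\tag{B.2}$$
Since $v_0\le v_l$, part (i) follows.

For (ii), put $t=\psi_l*\tau$ and condition on $U=u$. Then (B.2) holds with $b_u$ in place of $b$, and $w=t+b_u$.

By Markov's inequality, with probability at least $1-\beta$,
$$|Z_0|\le\tfrac12\|b_u\|_W^2+c\beta^{-2}v_0v_l.$$
On this event $\|b_u\|_W^2\lesssim\beta^{-2}\widehat V_l$. Also $\varpi_l\le2\cdot5^{p/2}\|b_u\|_W$, because $B_{2\eta}-u\subset W$. Hence $\varpi_l^2\lesssim\beta^{-2}\widehat V_l$.

Next, $\langle b_u-b_{u+z},w-\widehat w_l\rangle\le\frac14\|b_u-b_{u+z}\|_W^2+Z_2$. It follows that
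$$G_u(z)\le\langle b_u-b_{u+z},\widehat w_l\rangle+Z_2,$$
and so $H(u)\le\widehat H_l+Z_1+Z_2$. By (B.2) and Markov's inequality, $H(u)\lesssim\beta^{-1}\widehat H_l$ with probability at least $1-\beta$.

Finally, Lemma 2 gives $\varpi_l^2\lesssim\beta^{-3}H(U)$ with probability at least $1-\beta$. On the intersection of the three events, $\varpi_l^2\lesssim\beta^{-4}\min(\widehat V_l,\widehat H_l)$. ∎

### Appendix C: Proofs

#### C.1 Proof of Theorem 1

If $\eta\le h_s$, Lemma 1 and Taylor's formula bound the mean absolute error of the center of (3.2) by a constant times $n_1^{-s/(2s+p)}$. Markov's inequality then gives coverage under every $P\in\mathcal P$.

Now let $\eta>h_s$ and fix a shift family. Put $\beta=\alpha/8$ and $c_2=c_1\beta^{-2}$. Define the nonrandom index
$$j^*=\min\Big\{j\in\{0,\dots,J\}:\sum_{l=j+1}^J\varpi_l\le2c_2v_j\Big\}.$$

*Selection.* If $\widehat\jmath<j^*$, then
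$$\sum_{l=j^*}^J\widehat a_l\le v_{\widehat\jmath}\le v_{j^*-1}<\frac1{2c_2}\sum_{l=j^*}^J\varpi_l.$$
In that case the levels with $\varpi_l>c_2\widehat a_l$ carry more than half of the nonrandom sum $\sum_{l\ge j^*}\varpi_l$. By Lemma 3(ii), their expected share is at most $3\beta$. Hence $\bar P(\widehat\jmath<j^*)\le6\beta$.

*Decomposition.* Write $\lambda_U=\lambda(\cdot+U)$ and $\omega_U=\tau+\lambda_U$. Then
$$\begin{aligned}\widehat\tau-\tau(0)={}&\big\{K_J*(\widetilde\omega^{(3)}-\omega_U)-K_{\widehat\jmath}*(\widetilde\lambda^{(3)}-\lambda_U)\big\}(0)\\&+(K_J*\tau-\tau)(0)+\{(K_J-K_{\widehat\jmath})*\lambda\}(U).\end{aligned}$$

Given $U$, the third folds are independent of $\widehat\jmath$. By Lemma 1 and Markov's inequality, the first term has absolute value $\lesssim\beta^{-1}(\epsilon_J+v_{\widehat\jmath})$ with probability at least $1-\beta$. By (A.1), the second has absolute value $\lesssim g_J^s\asymp\epsilon_J$.

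On the event $\widehat\jmath\ge j^*$, the third term is bounded in absolute value by
$$Z=\sum_{l=j^*+1}^J\big|\{(K_l-K_{l-1})*\lambda\}(U)\big|.$$
By (A.2), $EZ\lesssim\sum_{l>j^*}\varpi_l\le2c_2v_{j^*}$. Thus $Z\lesssim\beta^{-3}v_{j^*}$ with probability at least $1-\beta$.

Combining these bounds, $|\widehat\tau-\tau(0)|\lesssim\beta^{-3}(v_{\widehat\jmath}+\epsilon_J)$ with probability at least $1-8\beta=1-\alpha$. ∎

#### C.2 Proof of Theorem 2

Note that $h_s\le h_1$. If $\eta\le h_s$, the hypotheses force $h_1=h_s$. Then $h_*\le h_s$, and (3.2) has the required length.

Otherwise $\eta>h_s$ and $\eta\ge h_1$. Put
$$\rho=(n_1h_*^p)^{-1/2},\qquad g_*=h_*^2/\eta.$$
Then $g_*\le h_1$, $g_*\le h_*\le\eta$, $v_0\le\rho$, and $(n_1g_*^p)^{-1/2}=\rho^2/v_0$. Since $h_*\le h_0$ and $g_*\le h_1$, inequality (A.1) gives
$$\|\psi_l*\lambda\|_\infty\lesssim\rho\,(g_l/h_*)^{m_0},\qquad\|\psi_l*\tau\|_\infty\lesssim\frac{\rho^2}{v_0}(g_l/g_*)^{m_1}.\tag{C.1}$$

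Let $j_0$ be the smaller of $J$ and the first index with $g_j\le h_*$. Then $v_{j_0}\lesssim\rho$. If $\widehat\jmath>j_0$, minimality gives $v_{\widehat\jmath-1}<\sum_{l>j_0}\widehat a_l$. In all cases,
$$v_{\widehat\jmath}\le v_{j_0}+2^{p/2}\sum_{l=j_0+1}^J\widehat a_l.\tag{C.2}$$

*Levels $l>j_0$ with $g_l>g_*$.* Here $v_0v_l=\rho^2(g_*/g_l)^{p/2}$. The bound for $\widehat V_l$ in Lemma 3(i) gives
$$E\widehat a_l\lesssim\rho\{(g_l/h_*)^{m_0}+(g_*/g_l)^{p/4}\}.$$
These terms sum to $\lesssim\rho$.

*Levels $l>j_0$ with $g_l\le g_*$.* Because $m_0\ge p/2$,
$$\rho(g_*/h_*)^{m_0}\le\rho(h_*/\eta)^{p/2}=v_0.$$
By (C.1), $\|\psi_l*\lambda\|_\infty\lesssim v_0(g_l/g_*)^s$ and $\|\psi_l*\omega\|_\infty\lesssim(\rho^2/v_0)(g_l/g_*)^s$. The bound for $\widehat H_l$ now gives
$$E\widehat a_l\lesssim\rho(g_l/g_*)^{s/2}+(v_0\epsilon_l)^{1/2}+\epsilon_l.$$
These terms sum to $\lesssim\rho+\epsilon_J$.

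By (C.2), $Ev_{\widehat\jmath}\lesssim\rho+\epsilon_J\asymp\delta_n$. ∎

#### C.3 Proof of Theorem 3

*Reduction to testing.* Put $\varepsilon=(1-2\alpha)/6$. In each step below we construct two mixtures $\mathsf P_0$ and $\mathsf P_1$ of data and side information, and a number $\zeta>0$, such that:

1. Under each mixture, $\mathcal I$ covers $\tau(0)$ with probability at least $1-\alpha-\varepsilon$.
2. Under $\mathsf P_0$, $\tau(0)$ equals a function $\vartheta$ of the side information. The law drawn belongs to $\mathcal P(m_1,m_0,R)$ with probability at least $1-\varepsilon$.
3. $\mathsf P_1\{|\tau(0)-\vartheta|<\zeta\}\le\varepsilon$.
4. The two laws of data and side information have total variation distance at most $\varepsilon$.

Then $\mathcal I$ contains a point at distance at least $\zeta$ from $\vartheta$ with $\mathsf P_1$-probability at least $1-\alpha-2\varepsilon$. The same event has $\mathsf P_0$-probability at least $1-\alpha-3\varepsilon$. Intersecting it with coverage under $\mathsf P_0$ and with membership in the submodel gives
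$$\sup_{P\in\mathcal P(m_1,m_0,R)}E_P|\mathcal I|\ge(1-2\alpha-5\varepsilon)\zeta=\varepsilon\zeta.$$

In $\mathcal P^\circ$, a record is obtained from $(X,\varsigma)$ by a randomization that does not depend on $(\tau,\lambda)$. It therefore suffices to bound distances between samples of $(X,\varsigma)$. For regression functions $f,f'$ bounded by $L/8$, the Kullback–Leibler divergence per observation is $\lesssim\int_\Omega(f-f')^2$.

We use the notation of A.3. Let $\xi_i$, $i\in\mathcal G$, be independent with density $\varphi(x)=\cos^2(\pi x/2)I(|x|\le1)$. This density is log-concave and continuously differentiable on $\mathbb R$, and its Fisher information is $\pi^2$. Below, $c$ is a small fixed constant, and $\theta\in(0,1)$ is chosen sufficiently small in terms of $\varepsilon$.

**Step 1: the registry term.** Take $N=\lceil n_0^{1/(2s+p)}\rceil$, $a=\theta(N^p/n_0)^{1/2}$, and $\lambda=0$. Let $\tau=0$ under $\mathsf P_0$ and $\tau=aF$ under $\mathsf P_1$.

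We have $\|aF\|_s\lesssim\theta$, so both laws belong to $\mathcal P^\circ$ and form constant shift families. By (A.4), their divergence is $\lesssim(n_0+n_1)a^2N^{-p}\lesssim\theta^2$. The reduction applies with $\vartheta=0$ and $\zeta=a\ge\theta n_0^{-s/(2s+p)}$.

**Step 2: the bias term.** If $h_0>1$, then $h_0$ does not determine $h_*$, so assume $h_0\le1$. Take $N=\lceil1/h_0\rceil$, $a=c(N^p/n_1)^{1/2}$, and $\lambda=a\,\mathsf S\xi$. By (A.3) and Bernstein's inequality, $\|\lambda\|_{m_0}\le R$ for small $c$.

Under both mixtures the bias is $\lambda(\cdot+U)$. Let $\tau=0$ under $\mathsf P_0$ and $\tau=\theta aF$ under $\mathsf P_1$. Since $m_0\ge s$ and $R\le M$, all these laws belong to $\mathcal P^\circ$ for small $c$. Conditioning on $\xi$ shows that $\eta$-honesty gives property 1.

By (A.3), $\omega=a(\mathsf Sy)(\cdot+U)$, where $y_i=\xi_i$ under $\mathsf P_0$ and $y_i=\xi_i+\theta F(i-U)$ under $\mathsf P_1$. Reveal $(U,y)$, which determines the law of the RWD. Given $U$, the squared Hellinger distance between the two laws of $y$ is
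$$\lesssim\theta^2\sum_iF(i-U)^2\le4^p\theta^2.$$
The trial is independent of $(U,y)$, and its divergence is $\lesssim n_1\theta^2a^2N^{-p}\lesssim\theta^2$. The reduction applies with $\vartheta=0$ and $\zeta=\theta a\gtrsim\theta(n_1h_0^p)^{-1/2}$.

**Step 3: the cost of adaptation.** Take $N=\lceil1/h_1\rceil$ and $a=c(N^p/n_1)^{1/2}$. Let $\mathcal K$ consist of the grid points whose coordinates are at most $\eta+1/(8N)$ in absolute value. Its size $r$ satisfies $1\le r\le(8N\eta+2)^p$.

Put $t=\theta r^{-1/4}$. Let $\gamma=(\gamma_k)_{k\in\mathcal K}$ be standard Gaussian, with $\gamma,\xi,U$ independent. Define
$$\lambda=at\sum_{k\in\mathcal K}\gamma_kF(\cdot-k),\qquad\mathsf A_{ik}=tF(i+U-k),\qquad y=\xi+\mathsf A\gamma.$$
By (A.3), $\lambda(\cdot+U)=a\,\mathsf S\mathsf A\gamma$. By (A.4), the row and column sums of $\mathsf A$ are at most $4^pt$, and hence so is its operator norm.

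The two mixtures are as follows.

- Under $\mathsf P_0$, the effect is $a\,\mathsf Sy$ and the bias is zero.
- Under $\mathsf P_1$, the effect is $a\,\mathsf S\xi$ and the bias is $\lambda(\cdot+U)$.

Reveal $(U,y)$ and put $\vartheta=a(\mathsf Sy)(0)$. In both mixtures $\omega=a\,\mathsf Sy$, so the side information and the RWD have the same joint law. To define the data in all cases, clip the regression functions to $[-L/8,L/8]$.

*Properties 1 and 2.* The event $\{4^pt\max_k|\gamma_k|\le1\}$ does not involve $U$. It fails with probability at most $3r(4^pt)^4\lesssim\theta^4$. On this event, $\|\lambda\|_\infty\le a$ and $\max_i|y_i|\le2$. Since $aN^{m_1}\lesssim c$, for small $c$ all the laws then lie in $\mathcal P^\circ$, clipping has no effect, and the null law lies in $\mathcal P(m_1,m_0,0)$. Condition on $(\xi,\gamma)$ under $\mathsf P_1$ and on $(\xi,\gamma,U)$ under $\mathsf P_0$ to obtain the coverage statements.

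*Property 3.* Under $\mathsf P_1$, $\vartheta-\tau(0)=\lambda(U)$. Some point of $\mathcal K$ lies within $1/(8N)$ of $U$ in every coordinate. By (A.4), given $U$, the variable $\lambda(U)$ is centered Gaussian with standard deviation at least $(2/\pi)^{2p}at$. Property 3 therefore holds with
$$\zeta=\varepsilon(2/\pi)^{2p}at\gtrsim\varepsilon\theta\,n_1^{-1/2}\{h_1(h_1\vee\eta)\}^{-p/4}.\tag{C.3}$$

*Property 4.* Given $(U,y)$, the density of $\gamma$ is proportional to
$$e^{-|\gamma|^2/2}\prod_i\varphi\{y_i-(\mathsf A\gamma)_i\}.$$
Thus (F3) applies. The gradient of this density integrates to zero, so its mean is
$$\mu=-\mathsf A^{\rm T}E\big[\{\varphi'(\xi_i)/\varphi(\xi_i)\}_{i\in\mathcal G}\mid U,y\big].$$
Before conditioning on $y$, these scores are independent and centered, with variance $\pi^2$. Jensen's inequality gives
$$E|\mu|^2\le\pi^2E\operatorname{tr}(\mathsf A^{\rm T}\mathsf A)\lesssim rt^2.\tag{C.4}$$

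Fix $(U,y)$ with $\max_i|y_i|\le2$. The trial's regression function is $\omega$ under $\mathsf P_0$ and $\omega-a\,\mathsf S\mathsf A\gamma$ under $\mathsf P_1$. Neither is clipped. Define the positive semidefinite matrix $\mathsf Q$ by
$$\gamma^{\rm T}\mathsf Q\gamma'=n_1a^2\int_\Omega\frac{(\mathsf S\mathsf A\gamma)(\mathsf S\mathsf A\gamma')}{(L/4)^2-\omega^2}\,q_1.$$
By (A.3) and $n_1a^2\le d$, its eigenvalues satisfy $0\le\varrho_k\lesssim t^2$. They are at most $1/2$ for small $\theta$.

Let $\chi^2$ be the chi-square divergence of the conditional trial law under $\mathsf P_1$ from that under $\mathsf P_0$. For conditionally independent copies $\gamma,\gamma'$, direct calculation with the binary likelihood gives
$$1+\chi^2=E(1+\gamma^{\rm T}\mathsf Q\gamma'/n_1)^{n_1}\le E\exp(\gamma^{\rm T}\mathsf Q\gamma').$$
The base of the power is nonnegative, since it is the mean of a product of likelihood ratios.

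Let $Z,Z'$ be independent standard Gaussian vectors. By (F3), $Ee^{x^{\rm T}\gamma}\le Ee^{x^{\rm T}(\mu+Z)}$ for every $x$. Apply this first to $\gamma$ and then to $\gamma'$. In an eigenbasis of $\mathsf Q$, we obtain
$$1+\chi^2\le Ee^{(\mu+Z)^{\rm T}\mathsf Q(\mu+Z')}=\prod_k(1-\varrho_k^2)^{-1/2}\exp\Big(\frac{\varrho_k\mu_k^2}{1-\varrho_k}\Big).$$
Hence $\log(1+\chi^2)\lesssim rt^4+t^2|\mu|^2$, and the conditional total variation distance is $\lesssim(rt^4+t^2|\mu|^2)^{1/2}$.

Now average, using (C.4) and $rt^4=\theta^4$, and add $P(\max_i|y_i|>2)\lesssim\theta^4$. The total variation distance is $\lesssim\theta^2$, which proves property 4.

Steps 1 and 2, together with (C.3), give all the terms of $\delta_n$. ∎

#### C.4 Proof of Corollary 1

When $m_1=s$, Theorems 1–3 identify the optimal order as $\delta_n$ for every $\eta$. Its ratio to $n_1^{-s/(2s+p)}$ has order
$$(n_1/n_0)^{s/(2s+p)}+(h_1/h_0)^{p/2}+\{h_1/(h_1\vee\eta)\}^{p/4}.$$
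This tends to zero exactly under the three stated conditions. ∎

#### C.5 Proof of Corollary 2

If $\lambda$ is stationary and independent of $U$, then $\lambda(\cdot+U)$ has the same law as $\lambda$. Conditioning on $\lambda$ shows that every $\eta$-honest interval has the required coverage. Theorem 2 with $\eta=1/16$ gives the upper bound once $h_1\le1/16$. The remaining values of $n_1$ are bounded, and for them the claim follows from $|\widehat{\mathcal I}|\lesssim\alpha^{-3}$ in case (3.2), and from Theorem 2 applied with $m_1=s$ otherwise.

For the lower bound, repeat C.3 with $U$ uniform on $\Omega$ and with $\mathcal K=\mathcal G$. The bias functions in that proof have period one. Given their coefficients, $\lambda(\cdot+U)$ is therefore stationary, which supplies the coverage statements. The distance calculations are unchanged. Since now $r=(4N)^p$, the separation in Step 3 has order $n_1^{-1/2}h_1^{-p/4}$, which is the last term of (4.3). ∎
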